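# On the third product of range-space GMRES: a sharp lower bound for deterministic methods storing few long vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Range-space GMRES solves $(\gamma I_n+K^TL)x=b$ while storing a single vector of length $n$, but it uses three matrix-vector products per iteration where GMRES uses two. We show that the third product cannot be avoided by deterministic methods that handle long vectors through linear combinations, inner products, and products by $K$, $L$ and their transposes. Suppose that such a method stores $s\le k$ long vectors and must halve the residual whenever $k$ steps of GMRES reduce it by a factor $\epsilon$. If the dimensions are large enough, the optimal worst-case number of products lies between $3k-s-2$ and $3k-s+3$. The condition number of $K$ in the hard problems is polynomial in the number of rows of $K$ and linear in $1/\epsilon$. We also determine, to leading order, the cost of rationing the products by $K$. Determinism is essential: with a random sketch, one long vector and $2k+2$ products nearly attain the GMRES residual with high probability.

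**Keywords:** Krylov methods, range-space GMRES, limited storage, lower bounds, data assimilation.

## 1 Introduction and motivation

Regularized inverse problems, and variational data assimilation in particular, lead to linear systems

$$Ax=b,\qquad A=\gamma I_n+K^TL,\qquad b=K^Td, \tag{1.1}$$

where $\gamma\neq0$ and the $m\times n$ matrices $K$ and $L$ are available only as operators. Since $m\ll n$, we call vectors of $\mathbb R^n$ *long* and vectors of $\mathbb R^m$ *short*. Long vectors are expensive to store, and the operators are expensive to apply.

Gratton, Toint and Tshimanga (2009) showed that GMRES (Saad and Schultz, 1986) can be run on (1.1) with one long vector. Each iteration of their algorithms RSGMR0 and RSGMR applies $K^T$ and $L$, as GMRES does, and also applies $K$. This third product serves only to recover inner products of long vectors that have been discarded. It is free when $L=K$, as in the method of Gratton and Tshimanga (2009). In the unsymmetric case it raises the number of products by half. Our purpose is to determine how much of this increase can be removed.

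To make the answer robust, we ask little of a competing method. Let $\rho_k$ be the residual norm after $k\ge 3$ steps of GMRES started at zero, and let $\epsilon\in(0,\frac12]$. The method must achieve $\|b-Ax\|\le\frac12\|b\|$ whenever $\rho_k\le\epsilon\|b\|$. It may leave the Krylov space, apply $L^T$, and perform any computation on short vectors. It must be deterministic, and may keep only $s$ long vectors, which it handles through linear combinations, inner products and the four operators. For $1\le s\le k$, we prove that

$$3k-s-2\;\le\;\text{optimal worst-case number of products}\;\le\;3k-s+3. \tag{1.2}$$

The lower bound requires that $m\ge4k$, that $n$ be large enough, and that the condition number $\kappa(K)$ be allowed to reach $4k^3(2k^4+m)^{1/2}/\epsilon$. In this setting RSGMR0, which uses $3k+3$ products, is within six products of the optimum for its storage. Each further long vector saves one product over the whole run, up to a bounded total. We also show that, if only $q$ products by $K$ are allowed and $s\ll k-q$, then about $(k-q)^2/(2s)$ extra products by $K^T$ are sufficient and, for large enough $m$, necessary.

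We know of no earlier lower bound that detects the third product. The classical obstruction to low-storage optimal methods is the theorem of Faber and Manteuffel (1984). It concerns exact short recurrences of a prescribed form, and range-space methods escape it. The oracle lower bounds of Nemirovsky and Yudin (1983), Braverman, Hazan, Simchowitz and Woodworth (2020), Dereziński, Epperly and Meyer (2026) and Shamir (2026) do not restrict storage. Without such a restriction, GMRES itself performs our task with two products per step. Elango et al. (2014) bound data movement for the fixed computation graph of GMRES. Marsden, Sharan, Sidford and Valiant (2022) prove memory-query trade-offs in a more general storage model than ours, but for nonsmooth convex minimization.

Our proof uses three familiar ideas. We reveal a basis adaptively, as Nemirovsky and Yudin do. We prescribe the geometry of a Krylov basis independently of the spectrum, in the spirit of Greenbaum, Pták and Strakoš (1996). Like Braverman et al., we exploit the smallest eigenvalue of a random positive semidefinite matrix. The precision of (1.2) comes from two further steps. A volume argument shows that, on some problem, a successful method must determine an entire $k\times k$ Gram matrix. A dimension argument then gives the cost of doing so with $s$ long vectors.

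Section 2 defines the class of methods and gives the upper bounds. The lower bounds are proved in Section 3. Section 4 examines the assumptions, and Section 5 concludes.

## 2 Range-space methods with a few long vectors

Arithmetic is exact, norms are Euclidean, $b\neq0$, and $t_+=\max[t,0]$. We write

$$D=\gamma I_m+LK^T,\qquad\text{so that}\qquad AK^T=K^TD. \tag{2.1}$$

Since $\gamma\ne0$, the matrix $A$ is nonsingular if and only if $D$ is. We only consider nonsingular problems.

An *$s$-vector method* is given $\gamma$, $d$ and $b$. It has $s\ge1$ registers, each holding a long vector and initially zero. An *operand* is a linear combination of the registers plus an *explicit vector*, meaning a vector of $\mathbb R^n$ that the method specifies itself. The following instructions are available, where $u,u'$ are operands and $y\in\mathbb R^m$:

1. store $u$, $u+K^Ty$ or $u+L^Ty$ in a register;
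2. read the number $u^Tu'$;
3. read the short vector $Ku$ or $Lu$.

The list of values read is the *transcript*. Each instruction, with its arguments, is an arbitrary Borel function of the data and of the transcript so far. After a bounded number of instructions, the method returns an operand $x$. We denote the numbers of products in a run by $N_K$, $N_{K^T}$, $N_L$ and $N_{L^T}$.

Explicit vectors occupy no register. They allow the method to use $b$, to read or alter coordinates, and to apply adaptively chosen sketches. Some limit on them is needed, since $n$ of them would copy a register into the transcript. We let $J$ bound the dimension spanned by $b$ and the explicit vectors of a run. Our lower bounds allow $J$ to be as large as $n-2m$.

RSGMR0 is a 1-vector method. The next algorithm is a simple modification that uses $s\le k+1$ registers.

> **Algorithm 2.1: range-space GMRES with $s$ long vectors**
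>
> 1. Set $v_1=d/\|d\|$ and $c=(\|d\|,0,\dots,0)^T\in\mathbb R^{k+1}$.
> 2. For $i=1,\dots,k+1$,
>    - (a) compute $p_i=K^Tv_i$;
>    - (b) if $i\le k$, orthonormalize $\gamma v_i+Lp_i$ against $v_1,\dots,v_i$, giving $v_{i+1}$ and column $i$ of the Hessenberg matrix $H$;
>    - (c) if $i\le k+1-s$, compute $z_i=Kp_i$ and discard $p_i$.
> 3. Form $B=[p_i^Tp_j]$, using $p_i^Tp_j=z_i^Tv_j$ when $p_i$ has been discarded.
> 4. Let $y$ minimize $(c-Hy)^TB(c-Hy)$, and return $x=K^T[v_1,\dots,v_k]y$.

If Step 2(b) breaks down, the vectors found so far span a $D$-invariant subspace containing $d$. The algorithm then knows $D^{-1}d$ and returns the exact solution $K^TD^{-1}d$.

**Theorem 2.1** *Let $1\le s\le k+1$. Algorithm 2.1 attains the residual norm $\rho_k$ with at most $3k-s+3$ products. For every integer $q$ with $0\le q\le k+1-s$, there is also an $s$-vector method attaining $\rho_k$ with $N_K\le q$, $N_L\le k$, $N_{L^T}=0$ and*

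$$N_{K^T}\le k+2+\frac{(k-q+s+1)^2}{2s}. \tag{2.2}$$

**Proof.** Let $V_i=[v_1,\dots,v_i]$. Then $DV_k=V_{k+1}H$, and (2.1) gives

$$b-AK^TV_ky=K^TV_{k+1}(c-Hy).$$

Hence Step 4 minimizes the residual over the $k$-th Krylov space. The algorithm uses $k+2$ products by $K^T$, $k$ by $L$ and $k+1-s$ by $K$.

For the second statement, apply $K$ to $p_1,\dots,p_q$ only, and record every $\|p_i\|$. It remains to find the mutual inner products of the other $r=k+1-q$ vectors. Split them into consecutive groups of $s$, the last being possibly smaller.

For each group, recompute its members and read their inner products. Let $p_l$ be its last member. For each $j$ in a later group, overwrite the register of $p_l$ by $K^T(v_j+v_l)$. The norm of this vector and its inner products with the other $s-1$ registers determine the inner products of $p_j$ with the whole group. With $g$ groups, the number of additional products is

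$$\sum_{i=0}^{g-1}(r-is)=g\Big(r+\frac s2\Big)-\frac{sg^2}{2}\le\frac{(r+s/2)^2}{2s},$$

and (2.2) follows. □

## 3 Lower bounds on the number of products

Fix $k\ge3$, $\gamma\ne0$, $\epsilon\in(0,\frac12]$ and the dimensions $m$ and $n$. Let $\mathcal P$ be the class of problems (1.1) for which $A$ is nonsingular, $K$ has full row rank,

$$\kappa(K)\le\bar\kappa\stackrel{\rm def}{=}\frac{4k^3\sqrt{2k^4+m}}{\epsilon}\qquad\text{and}\qquad\rho_k\le\epsilon\|b\|. \tag{3.1}$$

A method is *successful* if $\|b-Ax\|\le\frac12\|b\|$ on every problem of $\mathcal P$.

We consider an $s$-vector method that, on $\mathcal P$, makes at most $T$ products and respects the bound $J$, where

$$m\ge k+T+2\qquad\text{and}\qquad n\ge2m+J. \tag{3.2}$$

We may assume that it respects these bounds, and its bound on the number of instructions, whatever answers it receives. Indeed, we can make it return zero when it is about to exceed one of them.

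### 3.1 A family of problems

Define

$$\theta=\frac1{2k^3},\qquad\beta=\frac1{\sqrt{2k^4+m}},\qquad\delta=\frac{\epsilon^2\beta^2\theta^2}{2}.$$

Note that $\delta<\min[\theta,\beta^2]$ and $\bar\kappa^2=2/\delta$. Our problems are indexed by the set

$$\mathcal W=\{W\in\mathbb R^{k\times k}\;:\;W=W^T\succeq0,\ \operatorname{tr}W=1\}.$$

We describe them in an orthonormal basis $e_0,\dots,e_{m-1}$ of $\mathbb R^m$. The vectors $e_0,\dots,e_k$ are fixed, while the others are chosen during the run. We take $d=e_0$ and let $b$ be a fixed long vector of norm $\beta$. In this basis, and with the convention $e_m=0$, set

$$De_i=e_i-e_{i+1},\qquad M=D-\gamma I_m,\qquad G=\operatorname{diag}(\beta^2,\ \delta I_k+W,\ I_{m-k-1}).$$

We shall arrange that

$$\begin{bmatrix}K\\L\end{bmatrix}\begin{bmatrix}K\\L\end{bmatrix}^T=\Gamma\stackrel{\rm def}{=}\begin{bmatrix}G&M^T\\M&\Lambda DD^T\end{bmatrix}, \tag{3.3}$$

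which is consistent with (2.1). The scalar $\Lambda$ is independent of $W$ and so large that $\Lambda DD^T\succ(2/\delta)MM^T$. For $W\in\mathcal W$ we have $\delta I\preceq G\preceq2I$, and a Schur complement gives

$$\Gamma\succ\operatorname{diag}(\tfrac12G,\,0). \tag{3.4}$$

For every symmetric $W$, we now define a *simulated run*. Each operand is represented by a triple $(y,w,g)$ with $g\perp b$, standing for $K^Ty+L^Tw+g$. An explicit vector $\alpha b+g$ with $g\perp b$ has the triple $(\alpha e_0,0,g)$. Storage instructions update the triples linearly. The values read are

$$Ku=Gy+M^Tw,\qquad Lu=My+\Lambda DD^Tw,\qquad u^Tu'=\begin{bmatrix}y\\w\end{bmatrix}^T\Gamma\begin{bmatrix}y'\\w'\end{bmatrix}+g^Tg'. \tag{3.5}$$

The basis is chosen as follows. Let $S_t=\operatorname{span}[e_0,\dots,e_{k+t}]$. At the $t$-th product, a fixed Borel rule selects a unit vector $e_{k+t}\perp S_{t-1}$. If the product is by $K^T$ or $L^T$, the selection ensures that its argument lies in $S_t$. Before the $t$-th product, all components $y$ and $w$ therefore lie in $S_{t-1}$. The matrices $G$, $M$, $M^T$ and $DD^T$ map $S_{t-1}$ into $S_t$, so (3.5) only involves basis vectors that have already been chosen.

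At the end of the run we complete the basis. By (3.2), all triples of the run, including that of the output, satisfy

$$e_{m-1}^Ty=e_{m-1}^Tw=0. \tag{3.6}$$

We first verify that the simulation describes a genuine problem.

**Lemma 3.1** *For each $W\in\mathcal W$ there is a problem (1.1) satisfying (3.3) on which the run of the method is the simulated run. For this problem, $A$ is nonsingular, $K$ has full row rank and $\kappa(K)\le\bar\kappa$.*

**Proof.** Let $\mathcal G$ be the span of the components $g$ occurring in the simulated run. Its orthogonal complement contains $b$ and has dimension at least $2m$. Since $\Gamma\succ0$, there are $K$ and $L$ satisfying (3.3) whose rows lie in $\mathcal G^\perp$. We have $\|K^Te_0\|=\beta$, so an orthogonal transformation of $\mathcal G^\perp$ gives $K^Te_0=b$.

As $K$ and $L$ vanish on $\mathcal G$, the formulae (3.5) are the true answers, and the two runs agree by induction. Finally, $D$ is nonsingular and $\delta I\preceq KK^T\preceq2I$. □

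We call this problem a *realization* of $W$, and let $\phi(W)$ be the squared residual norm that the method attains on it. The symbol $\mathbf 1$ denotes a vector whose coordinates all equal one.

**Lemma 3.2** *The following statements hold on $\mathcal W$.*

*(i) The function $\phi$ is Borel, and is affine on each set of matrices that share a transcript.*

*(ii) If $W\succeq\theta I$, then $\phi(W)>\frac14\|b\|^2$.*

*(iii) If some unit vector $v$ satisfies $v^TWv\le\delta$ and $|\mathbf 1^Tv|\ge\theta$, then the realization of $W$ belongs to $\mathcal P$.*

**Proof.** If the output has the triple $(y,w,g)$, then

$$b-Ax=K^T\hat r-\gamma L^Tw-\gamma g,\qquad\text{where}\quad\hat r=e_0-Dy-\Lambda DD^Tw.$$

The transcript determines $\hat r$, $w$ and $g$, and $\Gamma$ is affine in $W$. This proves (i).

We have $\mathbf 1^TD=e_{m-1}^T$ and $De_{m-1}=e_{m-1}$, and hence $\mathbf 1^TDD^T=e_{m-1}^T$. Thus (3.6) gives $\mathbf 1^T\hat r=1$. If $W\succeq\theta I$, then (3.4) and the Cauchy-Schwarz inequality yield

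$$\phi(W)\ge\tfrac12\hat r^TG\hat r\ge\frac1{2\,\mathbf 1^TG^{-1}\mathbf 1}>\frac1{2(\beta^{-2}+k/\theta+m)}=\frac{\beta^2}4,$$

which is (ii).

The $k$-th Krylov space is $K^T\operatorname{span}[e_0,\dots,e_{k-1}]$. Its residuals are therefore the vectors $K^Tz$ with $z\in S_0$ and $\mathbf 1^Tz=1$. Taking $z=\sum_{i=1}^kv_ie_i/(\mathbf 1^Tv)$ gives

$$\rho_k^2\le\frac{2\delta}{\theta^2}=\epsilon^2\|b\|^2.$$

Together with Lemma 3.1, this proves (iii). □

### 3.2 Products by $L$ and $L^T$

If the method makes too few of these products, we can alter $L$ without its noticing, so that GMRES terminates early.

**Lemma 3.3** *Suppose that the method is successful, and let $W\in\mathcal W$ satisfy $W\succeq\theta I$. Then the simulated run for $W$ has $N_L+N_{L^T}\ge k-1$.*

**Proof.** Assume that $N_L+N_{L^T}\le k-2$, and take a realization of $W$. Let $\mathcal U\subseteq\mathbb R^n$ be spanned by the output $x$ and the operands to which $L$ is applied. Put

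$$X=\{y\in\mathbb R^m:K^Ty\in\mathcal U\},$$

so that $\dim X\le N_L+1$. Since $\Gamma\succ0$, the representation of a vector by a triple with $g\in\mathcal G$ is unique. Thus (3.6) gives $X\perp e_{m-1}$. It follows that $\mathbf 1^TDX=0$, and so $d\notin DX$.

Let the $h\le N_{L^T}$ columns of $Y$ form a basis of the span of the arguments of $L^T$. Let $j\ge0$ be the first index with $D^jd\notin X$. The vectors $d,\dots,D^{m-1}d$ are independent, so $j\le\dim X$. Define

$$X_1=X\oplus\operatorname{span}[D^jd]\qquad\text{and}\qquad X_2=DX\oplus\operatorname{span}[d].$$

Each of $X_1$, $X_2$, $\ker Y^T$ and $\ker Y^TD$ has dimension at most $m-h$. A generic $h$-dimensional subspace $F$ meets all four trivially. In particular, $Y^T$ and $Y^TD$ both map $F$ bijectively onto $\mathbb R^h$.

There is therefore a unique linear map $D'$ on $X_1\oplus F$ such that

$$D'=D\ \text{ on }X,\qquad D'F\subseteq F,\qquad D'(D^jd)\in d+F,\qquad Y^TD'=Y^TD.$$

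It maps $F$ onto $F$, and hence maps $X_1\oplus F$ bijectively onto $X_2\oplus F$. It also maps $(X_1\oplus F)\cap\ker Y^TD$ injectively into $\ker Y^T$. Extend this last restriction to an isomorphism from $\ker Y^TD$ to $\ker Y^T$. Since $F$ is a complement of both kernels, we obtain a nonsingular extension $D'$ on $\mathbb R^m$ with

$$(D'-D)X=0\qquad\text{and}\qquad Y^T(D'-D)=0. \tag{3.7}$$

The subspace $\operatorname{span}[d,\dots,D^jd]+F$ contains $d$ and is $D'$-invariant. Its dimension is $j+1+h\le k$. Hence

$$(D')^{-1}d\in\operatorname{span}[d,D'd,\dots,(D')^{k-1}d]. \tag{3.8}$$

Now define $\Delta:\mathbb R^n\to\mathbb R^m$ by $\Delta K^T=D'-D$ and $\Delta\,\mathcal U=0$, with $\Delta=0$ on a complement of $\operatorname{range}(K^T)+\mathcal U$. The first identity in (3.7) makes this definition consistent, and the second gives $\Delta^TY=0$.

Replacing $L$ by $L+\Delta$ thus changes neither the run nor the vector $Ax$. The new problem is nonsingular, has the same $K$, and has $\rho_k=0$ by (3.8). It therefore belongs to $\mathcal P$. By Lemma 3.2(ii), the method fails on it, which is a contradiction. □

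### 3.3 Products by $K$ and $K^T$

For a triple $(y,w,g)$, let $\bar y\in\mathbb R^k$ contain the coordinates of $y$ along $e_1,\dots,e_k$. By (3.5), and apart from terms that the earlier transcript determines,

- an inner product reveals $\bar y^TW\bar y'$;
- a product by $K$ reveals $W\bar y$;
- a product by $L$ reveals nothing about $W$.

A simulated run is thus a sequence of adaptively chosen linear measurements of $W$. We call the run *complete* if the only symmetric matrix of trace zero annihilated by all its measurements is zero. The next lemma is the key step: although the method only has to halve a residual, it must sometimes determine all of $W$.

**Lemma 3.4** *If the method is successful, then its simulated run is complete for some $W\in\mathcal W$ with $W\succ\theta I$.*

**Proof.** Suppose that no such run is complete. Give the symmetric matrices of trace one the Frobenius metric. They form an affine space of dimension $\mu=k(k+1)/2-1<k^2$. Let $\Pr$ denote the uniform probability on $\mathcal W$.

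*A partition into chords.* Discard redundant measurements and orthonormalize the others. At the end of each run, append further measurements until there are $\mu$. They then take the form

$$\xi_i=\langle E_i,\,W-I/k\rangle,\qquad i=1,\dots,\mu,$$

where the $E_i$ are orthonormal and traceless, and $E_i$ is a Borel function of $\xi_1,\dots,\xi_{i-1}$.

The map $W\mapsto\xi$ is a bijection onto $\mathbb R^\mu$ that preserves Lebesgue measure. This follows from Fubini's theorem by induction on $\mu$. Indeed, $E_1$ is fixed, and on each hyperplane $\xi_1=\text{const}$ the remaining coordinates define a map of the same type.

Fixing $\xi_1,\dots,\xi_{\mu-1}$ defines a straight line, on which $\xi_\mu$ measures length. We call its intersection with $\mathcal W$ a *chord*. A chord is *central* if it contains some $W\succ\theta I$. The run for this $W$ is incomplete, so it ends before $\xi_\mu$ is measured. All points of a central chord therefore share one transcript, and $\phi$ is affine along it.

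For $0\le t<1/k$, the set $\{W\in\mathcal W:W\succeq tI\}$ equals $tI+(1-kt)\mathcal W$. Hence

$$\Pr[\lambda_{\min}(W)\le t]=1-(1-kt)^\mu\le k\mu t. \tag{3.9}$$

Taking $t=\theta$, we see that the central chords have total probability greater than $\frac12$.

*Many nearly singular matrices give a large residual.* On each central chord, select the endpoint at which $\phi$ is largest, taking the larger $\xi_\mu$ in case of a tie. Keep the segment adjacent to this endpoint whose length is $\delta$ times that of the chord. Let $\mathcal B$ be the union of these segments. By Fubini's theorem,

$$\Pr[\mathcal B]>\delta/2. \tag{3.10}$$

Each $W'\in\mathcal B$ equals $(1-t)W_1+tW_2$ with $0\le t\le\delta$, where $W_1$ is the selected endpoint and $W_2$ is the other one. Since $W_1$ is singular and $W_2\preceq I$, we have $\lambda_{\min}(W')\le\delta<\theta$. A point $W\succ\theta I$ of the same chord thus lies outside the kept segment, so $W'$ lies between $W$ and $W_1$. Lemma 3.2 then gives

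$$\phi(W')\ge\phi(W)>\tfrac14\|b\|^2. \tag{3.11}$$

*One of them defines a problem of $\mathcal P$.* The distribution $\Pr$ is invariant under orthogonal similarity. The smallest eigenvalue is almost surely simple, and its unit eigenvector $v$, given a random sign, is uniform on the sphere and independent of that eigenvalue.

For $k\ge3$, a coordinate of $v$ has density at most $\sqrt{k/(2\pi)}$. Since $\mathbf 1^Tv$ has the law of $\sqrt k\,v_1$, we get $\Pr[\,|\mathbf 1^Tv|<\theta\,]\le\theta$. With (3.9), this gives

$$\Pr\big[\lambda_{\min}\le\delta\ \text{ and }\ |\mathbf 1^Tv|<\theta\big]\le k^3\delta\,\theta=\delta/2.$$

By (3.10), some $W'\in\mathcal B$ therefore satisfies $|\mathbf 1^Tv|\ge\theta$. Its realization belongs to $\mathcal P$ by Lemma 3.2(iii), and (3.11) contradicts success. □

It remains to find the cost of a complete run. This is the only place where the storage limit is used.

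**Lemma 3.5** *Every complete run satisfies*

$$N_{K^T}+N_K\ge2k-s-1\qquad\text{and}\qquad N_{K^T}\ge k-1+\frac{(k-s-N_K)_+^2}{2s}.$$

**Proof.** Write $N=N_{K^T}$. Let $R_t\subseteq\mathbb R^k$ be spanned by the vectors $\bar y$ of the registers just after the $t$-th product by $K^T$, with $R_0=\{0\}$. If $y_t$ is the argument of that product, then

$$\dim R_t\le s\qquad\text{and}\qquad R_t\subseteq R_{t-1}+\operatorname{span}[\bar y_t].$$

Until the next product by $K^T$, every operand has $\bar y\in R_t$. Let $Q$ be the span of the vectors $\bar y$ of all operands to which $K$ is applied during the run. Put $r=k-\dim Q$, so that $N_K\ge k-r$.

Call $t$ *useful* if $R_t\not\subseteq R_{t-1}+Q$, and let $\nu$ be the number of useful indices. We claim that

$$N\ge\nu+(k-r). \tag{3.12}$$

To prove this, attach to each operand the vector of $\mathbb R^N$ listing the coefficients with which the $N$ products by $K^T$ enter it. The matrix $\Pi=[\bar y_1,\dots,\bar y_N]$ maps this vector to $\bar y$. Define $\tilde R_t$ and $\tilde Q$ from these coefficient vectors in the same way as $R_t$ and $Q$. The position of the last nonzero entry of a nonzero element of $\tilde Q$ takes exactly $\dim\tilde Q\ge k-r$ distinct values.

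Let $t$ be one of these values, attained by $z\in\tilde Q$. Write $z=z'+z''$, where $z'$ combines operands submitted to $K$ before the $t$-th product by $K^T$, and $z''$ combines those submitted after it. The vector $z'$ is supported on positions below $t$, so the last nonzero entry of $z''$ is in position $t$.

Moreover, $z''$ is an element of $\tilde R_{t-1}$ plus a vector supported on positions $t,\dots,N$. Since $\tilde R_{t-1}$ is supported below $t$, this second vector is a nonzero multiple of the $t$-th coordinate vector. Applying $\Pi$ gives $\bar y_t\in R_{t-1}+Q$. Thus $t$ is not useful, and (3.12) is proved.

Let $Z_1,\dots,Z_\nu$ be the images in $\mathbb R^k/Q$ of the spaces $R_t$ at the useful indices, and let $Z_0=\{0\}$. Each $Z_i$ is contained in the sum of $Z_{i-1}$ and a line, and $\dim Z_i\le\min[i,s]$. The image of every $R_t$ lies in some $Z_i$.

Let $\mathcal E$ be the space of symmetric bilinear forms on the $r$-dimensional space $\mathbb R^k/Q$ that vanish on every $Z_i\times Z_i$. Viewed as symmetric $k\times k$ matrices, these forms are annihilated by all measurements of the run. Completeness therefore implies that

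$$\dim\mathcal E\le1. \tag{3.13}$$

The subspace $Z_i\cap Z_{i-1}$ has codimension at most one in $Z_i$. Vanishing on $Z_i\times Z_i$ thus adds at most $\dim Z_i$ linear conditions to the preceding ones, and (3.13) gives

$$\frac{r(r+1)}2-1\le\sum_{i=1}^\nu\min[i,s]. \tag{3.14}$$

If $r\ge2$, the left-hand side exceeds $r(r-1)/2$, so $\nu\ge r$. If $r\ge s+2$, the right-hand side therefore equals $s\nu-s(s-1)/2$, and

$$2s\nu\ge(r-s)^2+2rs+(r-s-2)\ge(r-s)^2+2rs.$$

In all cases, including $r\le1$, we obtain $\nu\ge r-1+(r-s)_+^2/(2s)$. With (3.12) and $r\ge k-N_K$, this proves the second inequality of the lemma.

For the first inequality, suppose that $\nu\le2r-s-2$. Then $r\ge2$, and so $\nu\ge r$. We have

$$\dim(Z_1+\dots+Z_{r-1})\le r-1,\qquad\dim(Z_r+\dots+Z_\nu)\le s+\nu-r\le r-2.$$

Choose a nonzero linear functional $a$ vanishing on the first sum. The functionals $a'$ vanishing on the second sum form a space of dimension at least two. The map $a'\mapsto a\otimes a'+a'\otimes a$ sends this space injectively into $\mathcal E$, contradicting (3.13). Hence $\nu\ge2r-s-1$, and

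$$N+N_K\ge\nu+2(k-r)\ge2k-s-1.\qquad\square$$

### 3.4 The main result

We now combine these lemmas, taking care that all counts refer to the same problem.

**Theorem 3.6** *Let $k\ge3$, $s\ge1$, $\gamma\ne0$ and $\epsilon\in(0,\frac12]$. Consider a successful deterministic $s$-vector method whose bounds $T$ and $J$ on $\mathcal P$ satisfy (3.2). Then there is a problem of $\mathcal P$ on which, simultaneously,*

$$N_L+N_{L^T}\ge k-1,\qquad N_{K^T}+N_K\ge2k-s-1,\qquad N_{K^T}\ge k-1+\frac{(k-s-N_K)_+^2}{2s}. \tag{3.15}$$

**Proof.** Suppose that there is no such problem. Each inequality of (3.15), once true, remains true as the counts grow. Modify the method so that it returns zero whenever its next instruction would make all three true. This changes no run on $\mathcal P$, so the modified method is successful. None of its runs, real or simulated, satisfies (3.15).

Lemma 3.4, applied to the modified method, gives some $W\succ\theta I$ in $\mathcal W$ whose run is complete. By Lemmas 3.3 and 3.5, this run satisfies (3.15), which is a contradiction. □

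**Corollary 3.7** *Let $k\ge3$, $1\le s\le k$, $m\ge4k$ and $n\ge2m+J$. The least worst-case number of products on $\mathcal P$ of a successful deterministic $s$-vector method lies between $3k-s-2$ and $3k-s+3$.*

**Proof.** The upper bound follows from Theorem 2.1, since $\rho_k\le\frac12\|b\|$ on $\mathcal P$. If $T=3k-s-3$ products were sufficient, then (3.2) would hold. The first two inequalities of (3.15) would then give a run with at least $3k-s-2$ products. □

The third inequality of (3.15) gives the cost of rationing $K$. Among successful methods satisfying (3.2) and $N_K\le q\le k-s$, the least worst-case value of $N_{K^T}$ lies between

$$k-1+\frac{(k-q-s)^2}{2s}\qquad\text{and}\qquad k+2+\frac{(k-q+s+1)^2}{2s},$$

provided $m$ is large enough for the method of (2.2) to satisfy (3.2). In particular, a 1-vector method that never applies $K$ needs about $k^2/2$ products.

Exact products are admissible in both the forward-error and the backward-error models of Gratton, Toint and Tshimanga (2009). The lower bounds therefore also apply to methods required to succeed under either model, whatever the tolerances.

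## 4 The role of the assumptions

We first show that Theorem 3.6 does not extend to randomized methods with a small probability of failure. The idea is that of sketched GMRES (Balabanov and Grigori, 2022, Nakatsukasa and Tropp, 2024). In the full space, a sketched method that discards its basis needs a second pass to form the result (see Güttel and Schweitzer, 2023). In the range space, one product by $K^T$ replaces that pass.

We use the sparse embedding of Clarkson and Woodruff (2013). Each column of $\Omega\in\mathbb R^{\ell\times n}$ has a single nonzero entry, which is a random sign placed in a uniformly random row. Nelson and Nguyễn (2013) prove the following for $\eta,\omega\in(0,1)$. If $\ell\ge(k+1)(k+2)/(\eta^2\omega)$, then, for any fixed subspace of dimension at most $k+1$, with probability at least $1-\omega$,

$$(1-\eta)\|u\|^2\le\|\Omega u\|^2\le(1+\eta)\|u\|^2 \tag{4.1}$$

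for all $u$ in that subspace. Pairwise independent rows and four-wise independent signs suffice, so $\Omega$ can be generated from a short seed.

**Proposition 4.1** *In Algorithm 2.1, replace Step 2(c) by reading $\Omega p_i$ and discarding $p_i$, for every $i$. Replace $B$ by $[(\Omega p_i)^T(\Omega p_j)]$. The resulting method uses one register and at most $2k+2$ products, none of them by $K$ or $L^T$. For $\ell$ as above and each fixed nonsingular problem, with probability at least $1-\omega$,*

$$\|b-Ax\|\le\sqrt{\frac{1+\eta}{1-\eta}}\;\rho_k.$$

**Proof.** The method minimizes $\|\Omega(b-Ax)\|$ over the $k$-th Krylov space. All the corresponding residuals lie in $\operatorname{span}[p_1,\dots,p_{k+1}]$, which does not depend on $\Omega$. Apply (4.1) to the returned residual and to that of GMRES. □

For $\eta=\frac35$ and $\epsilon\le\frac14$, this method halves the residual on each problem of $\mathcal P$ with probability at least $1-\omega$. Table 4.1 collects the counts.

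| | long vectors | products | residual norm |
|---|---|---|---|
| RSGMR0 | $1$ | $3k+3$ | $\rho_k$ |
| Algorithm 2.1 | $s$ | $3k-s+3$ | $\rho_k$ |
| any method in Corollary 3.7 | $s$ | at least $3k-s-2$ | at most $\frac12\Vert b\Vert$ on $\mathcal P$ |
| Proposition 4.1, $\eta=\frac35$ | $1$ | $2k+2$ | at most $2\rho_k$, with probability at least $1-\omega$ |

Table 4.1: Storage and worst-case number of products

Some ill-conditioning of $K$ is also necessary. Taking $B=I$ in Algorithm 2.1 minimizes the Euclidean norm of the short residual $d-DV_ky$. This needs one register and $2k+1$ products. When $K$ has full row rank, it gives $\|b-Ax\|\le\kappa(K)\rho_k$. The dependence of $\bar\kappa$ on $1/\epsilon$ in (3.1) therefore cannot be improved.

The condition number must grow with $k$ as well. Suppose that $K$ has full row rank, $\kappa(K)\le\kappa$ and $\rho_k\le\frac14\|b\|$. After computing $V_{k+1}$ and $H$, minimize $\|K^Tz\|^2$ over $z\in d+\operatorname{range}(DV_k)$ by conjugate gradients, in an orthonormal basis and starting from $d$. The Hessian has condition number at most $\kappa^2$. After $\lceil\kappa\rceil$ steps, the standard Chebyshev estimate gives

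$$\|K^Tz\|^2\le\rho_k^2+4e^{-4}\|b\|^2<\tfrac14\|b\|^2.$$

The total cost is $2k+2\lceil\kappa\rceil+3$ products, with one register.

Finally, $m$ must exceed $k$ by a constant factor when $s$ is small. Forming $D$ column by column solves any nonsingular problem with one register and $2m+1$ products.

## 5 Conclusions and perspectives

We have determined, to within five products, the worst-case cost of competing with $k$ steps of GMRES on (1.1) for deterministic $s$-vector methods, when the dimensions are large enough and $\kappa(K)$ may be as large as in (3.1). The cost is $3k-s+O(1)$. The third product of range-space GMRES is thus necessary in this setting, even for a method that only has to halve the residual. It can be avoided by randomization, or when $K$ is well conditioned.

Three questions remain open. First, for fixed $\epsilon\le\frac14$, fixed $s$ and $m=4k$, the condition number of $K$ at which the third product becomes necessary lies between orders $k$ and $k^5$, and we have not located it. We have also imposed no bound on the conditioning of $A$.

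Second, our model excludes nonlinear operations on all the entries of a long vector. Examples are compression, the pivot searches of CMRH (Sadok, 1999), and sketches selected by inspecting the basis (see Bergermann, 2026, for deterministic sketching). We do not know whether (1.2) persists when only the number of stored bits is limited.

Third, our upper bounds assume exact arithmetic and exact products. The behaviour of the sketched method under inexact products deserves study, since it would decide whether the saving is available in data assimilation.
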